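# Büchi Complementation over Two and Three Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe showed that a nondeterministic Büchi automaton with $n$ states has a complement with $O(\mathit{tight}(n+1))$ states, where $\mathit{tight}(n)\approx(0.76\,n)^n$ is the number of tight level rankings. This left a quadratic gap to the lower bound derived from Yan's work, whose hard automata have seven letters. We determine the worst-case number of states of a Büchi complement, up to a factor $1+O(1/n)$, for every alphabet with at least two letters. Let $\varphi$ be the golden ratio and $K(n)=(n+1)!/\big((\varphi+2)^3(\ln\varphi)^{n+2}\big)$. The answer is $K(n)/\varphi$ for two letters and $K(n)$ for three or more. Thus Schewe's bound is optimal up to a constant factor even for binary automata, a third letter makes complementation harder, and further letters leave the leading term unchanged. The lower bounds are attained by automata with one initial state, one final state, and a single nondeterministic choice in their transition table.

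## 1 Introduction

Complementation of Büchi automata matters both as the classical route to deciding language inclusion and as a measure of what nondeterminism can do on infinite words. From either point of view, one would like to know how large a complement can get, and how simple an automaton can be and still force that size.

For finite words both questions are settled. The subset construction gives $2^n$ states, and two letters suffice to make all of them necessary [Jir05].

For infinite words, progress came in stages. Büchi's construction [Büc62] is doubly exponential, and Sistla, Vardi, and Wolper [SVW87] reduced the cost to $2^{O(n^2)}$. In 1988, Safra [Saf88] obtained $n^{O(n)}$, and Michel [Mic88] proved a factorial lower bound with an alphabet that grows with $n$.

The later bounds rest on ranks. Kupferman and Vardi [KV01] used them to reach about $(6n)^n$ states. Friedgut, Kupferman, and Vardi [FKV06] brought the base below $n$ by restricting the construction to tight rankings. Yan [Yan08] turned these rankings into a lower bound of about $(0.76\,n)^n$, first for the alphabet of all transition relations and then for seven letters.

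Schewe [Sch09] removed the remaining exponential factor by testing one even rank at a time. His complement has $O(\mathit{tight}(n+1))$ states. He states Yan's bound as $\Omega(\mathit{tight}(n-1))$, which is smaller by a factor of order $n^2$. For transition-based acceptance, Schewe and Varghese [SV14] obtained a linear gap. Further constructions followed [FKVW13, AU18], and recent work still describes the bounds as matching up to a polynomial factor [AHL+26].

We close the gap for each alphabet size. Let $\mathrm{BC}_s(n)$ be the least number such that every Büchi automaton with $n$ states and $s$ letters has a complement Büchi automaton with at most that many states. All automata are nondeterministic and have state-based acceptance. With $\varphi=(1+\sqrt5)/2$ and
$$K(n)=\frac{(n+1)!}{(\varphi+2)^3(\ln\varphi)^{n+2}},$$
we prove
$$\mathrm{BC}_2(n)=\Big(\frac1\varphi+O\Big(\frac1n\Big)\Big)K(n),\qquad \mathrm{BC}_s(n)=\Big(1+O\Big(\frac1n\Big)\Big)K(n)\quad\text{for all } s\ge3.$$
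Asymptotically, these values are about $0.047\cdot\mathit{tight}(n+1)$ and $0.076\cdot\mathit{tight}(n+1)$. The case $s=1$ is trivial, since there is only one infinite word.

After recalling ranks and counting rankings, we adapt Schewe's construction and show that, over two letters, a constant fraction of its states can always be dropped. We then prove the matching lower bounds. The binary witness is a complete deterministic automaton with one added transition.

## 2 Preliminaries

### 2.1 Büchi Automata

A Büchi automaton $\mathcal A=(\Sigma,Q,I,\delta,F)$ has a finite alphabet $\Sigma$, a set $Q$ of $n$ states, initial states $I$, a transition function $\delta:Q\times\Sigma\to2^Q$, and final states $F$. We extend $\delta$ to sets and words as usual. An infinite word is accepted if some run on it starts in $I$ and visits $F$ infinitely often. A *complement* of $\mathcal A$ is a Büchi automaton that accepts exactly the words rejected by $\mathcal A$.

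If $F$ is empty, one state suffices for a complement. We therefore fix a state $z\in F$ and put $P=Q\setminus\{z\}$.

For a finite word $v$, we write $p\to_vq$ if there is a path from $p$ to $q$ labelled $v$. We write $p\Rightarrow_vq$ if some such path contains a final state, endpoints included. Relations are composed from left to right. All constants in $O$-terms are absolute.

### 2.2 Run DAGs and Ranks

The *run DAG* $\mathcal G^0$ of $\mathcal A$ on a word $\alpha$ has a vertex $(q,t)$ whenever $q$ is reachable from $I$ by the first $t$ letters of $\alpha$. Its edges follow the transitions. A vertex of a DAG is *finite* if it reaches only finitely many vertices, and *endangered* if it reaches no vertex with a final state.

The DAG $\mathcal G^{i+1}$ is obtained from $\mathcal G^i$ by removing the finite vertices if $i$ is even, and the endangered vertices if $i$ is odd. The removed vertices have *rank* $i$. Let $f_t(q)$ be the rank of $(q,t)$, with $f_t(q)=\infty$ if $(q,t)$ is not a vertex. We regard $\infty$ as neither even nor odd.

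A *ranking* of *height* $m\ge1$ is a function $f:Q\to\{0,\dots,2m-1\}\cup\{\infty\}$ that takes each of the values $1,3,\dots,2m-1$, and for which $f(z)$ is not odd. All our rankings are thus tight. We put $S_f=\{q\mid f(q)<\infty\}$.

**Proposition 2.1** ([KV01, FKV06]). *Suppose that $\mathcal A$ rejects $\alpha$. Then every vertex has a rank, ranks do not increase along edges, vertices with final states have even rank, and no infinite path has constant even rank. If the run DAG is infinite, then $f_t$ is a ranking for almost all $t$.*

We also use that a rank is essentially determined by the ranks of the successors; compare the study of minimal rankings in [KC09]. Define the *coarse rank* $\hat f=\lceil f/2\rceil$, with $\lceil\infty/2\rceil=\infty$.

**Lemma 2.2.** *If $\mathcal A$ rejects $\alpha$ and $0<f_t(p)<\infty$, then $(p,t)$ has a successor $(r,t+1)$ with $\hat f_{t+1}(r)=\hat f_t(p)$.*

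*Proof.* The vertex has successors because its rank is not $0$. Let $i$ be their largest rank. Then $(p,t)$ belongs to $\mathcal G^i$, and all its successors there have rank $i$. If $i$ is even, they are finite in $\mathcal G^i$, so $f_t(p)=i$. If $i$ is odd, none of them remains in $\mathcal G^{i+1}$, so $f_t(p)\in\{i,i+1\}$. ∎

### 2.3 Marked Rankings

A *marked ranking* is a pair $(f,O)$, where $f$ is a ranking and $O\subseteq f^{-1}(i)$ for some even $i$. Let $\mathcal M_n$ be the set of marked rankings. A ranking $f$ has
$$w(f)=\sum_{i\text{ even}}\big(2^{|f^{-1}(i)|}-1\big)$$
markings with $O\ne\emptyset$.

We count with exponential generating functions. Call the ranks $2j$ and $2j+1$ the $j$-th *block*. Since only its odd rank has to be occupied, a block has the series $\gamma(x)=e^x(e^x-1)$. The equation $\gamma(x)=1$ means $e^x\in\{\varphi,-1/\varphi\}$. Its only solution with $|x|\le3$ is $\ell=\ln\varphi$, and $\gamma'(\ell)=\varphi+2$.

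The number $\mathit{tight}(n)$ counts tight rankings with no value $\infty$ and no distinguished state. Its series is $\gamma/(1-\gamma)$, so
$$\mathit{tight}(n)\sim\frac{n!}{(\varphi+2)\,\ell^{\,n+1}}\qquad\text{and}\qquad K(n)\sim\frac{\mathit{tight}(n+1)}{(\varphi+2)^2}.$$

**Lemma 2.3.** *Up to an error of $O(K(n)/n)$, the number of marked rankings is*

1. *$K(n)$ in total, and also if we require $O\ne\emptyset$;*
2. *$K(n)/\varphi$ if the value $0$ is forbidden;*
3. *$K(n)/\varphi^2$ if the values $0$ and $\infty$ are both forbidden.*

*Proof.* Fix the height $m$ and let $x$ count the states of $P$. The states with value $\infty$ contribute a factor $e^x$.

For $O=\emptyset$, there are $m+1$ possible values of $z$, which gives $(m+1)e^x\gamma^m$.

For $O\neq\emptyset$, there are $m$ choices for the block containing $O$. This block has the series $(2e^{2x}-e^x)(e^x-1)$ if it contains $z$. It has the series $(e^{2x}-e^x)(e^x-1)$ for each of the $m$ other values of $z$. Adding up, height $m$ has the series
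$$\big(m^2\gamma+2me^{2x}+e^x\big)\,\gamma^m.\tag{1}$$

Forbidding $0$ or $\infty$ removes a factor $e^x$ and changes the numbers of choices by constants. Each family in the lemma therefore has a series
$$\sum_{m\ge1}(m^2\psi_2+m\psi_1+\psi_0)\gamma^m$$
with entire functions $\psi_i$, where $\psi_2$ is $\gamma$, $e^{-x}\gamma$, and $e^{-2x}\gamma$, respectively.

Since $\sum_m m^2\gamma^m=\gamma(1+\gamma)/(1-\gamma)^3$, such a series is meromorphic, and its only possible pole in $|x|\le3$ is $\ell$. The term of order three there is $2\psi_2(\ell)(\varphi+2)^{-3}(\ell-x)^{-3}$. Extracting coefficients from the principal part [FS09, Ch. IV] shows that $(n-1)!$ times the coefficient of $x^{n-1}$ is $(\psi_2(\ell)+O(1/n))K(n)$. ∎

The *reflection* of a marked ranking of height $m$ replaces each rank $i\in\{1,\dots,2m-1\}$ by $2m-i$ and keeps $0$, $\infty$, and $O$. Reflection is an involution of $\mathcal M_n$.

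**Lemma 2.4.** *Let $(f,O)$ be uniformly distributed in $\mathcal M_n$, and let $p\ne q$ be states. Then*

1. *$f(p)\in\{0,\infty\}$ has probability $O(1/n)$;*
2. *the event that $f(p)$ and $f(q)$ are finite and differ by at most $1$ has probability $O(1/n)$;*
3. *$\hat f(p)\le\hat f(q)$ has probability at most $1/2+O(1/n)$.*

*Proof.* Call a state removable unless it is the only state of some odd rank. Deleting a removable state of $P$ leaves an element of $\mathcal M_{n-1}$. Deleting $z$ leaves an object counted by $\sum_m(m\gamma+e^x)\gamma^m$. By the previous proof, there are $O(K(n)/n)$ possible results in either case.

In the first event $p$ is removable, and in the second at least one of $p$ and $q$ is. In both events the deleted state can be restored in only $O(1)$ ways. This proves the first two claims.

Outside these events, $\hat f(p)\le\hat f(q)$ implies $0<f(p)<f(q)<\infty$. Reflection maps this last event to a disjoint one, so it has probability at most $1/2$. ∎

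## 3 Smaller Complements over Two Letters

A complement needs only those rankings that occur in run DAGs. We first make the set of permitted rankings a parameter of the construction, and then show that two letters never produce more than a $1/\varphi+O(1/n)$ share of the marked rankings.

### 3.1 Construction

Call a set $\mathcal R$ of rankings *sufficient* for $\mathcal A$ if, for every rejected word with an infinite run DAG, $f_t\in\mathcal R$ holds for almost all $t$. The following is Schewe's construction [Sch09], restricted to $\mathcal R$. As in [SV14], unoccupied even ranks are skipped.

**Construction.** The automaton $\mathcal C_{\mathcal R}$ has two kinds of states: the subsets of $Q$, and the marked rankings $(f,O)$ such that $f\in\mathcal R$ and no final state has odd rank. Its initial state is $I$. Its final states are the subset $\emptyset$ and the pairs $(f,\emptyset)$. On a letter $\sigma$ it has the following transitions.

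- From a subset $S$, it moves to $\delta(S,\sigma)$ or to any $(f,\emptyset)$ with $S_f=\delta(S,\sigma)$.
- From $(f,O)$, it moves to $(f',O')$ if $S_{f'}=\delta(S_f,\sigma)$, if $f'(q')\le f(q)$ whenever $q'\in\delta(q,\sigma)$, and if $O'$ is obtained as follows. Let $i$ be the rank of the states in $O$, with $i=-2$ for $O=\emptyset$.
  - If $\delta(O,\sigma)\cap f'^{-1}(i)$ is non-empty, it is $O'$.
  - Otherwise $O'=f'^{-1}(j)$ for the least even value $j>i$ of $f'$, and $O'=\emptyset$ if there is no such value.

### 3.2 Correctness

**Lemma 3.1.** *If $\mathcal R$ is sufficient for $\mathcal A$, then $\mathcal C_{\mathcal R}$ is a complement of $\mathcal A$.*

*Proof.* Let $q_0q_1\dots$ be an accepting run of $\mathcal A$, and consider a run of $\mathcal C_{\mathcal R}$ on the same word. If this run stays among the subsets, it never reaches $\emptyset$. Otherwise the values it assigns to the $q_t$ are finite and non-increasing. They stabilise at some value $i$, which is even because final states recur.

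Suppose that $O$ is empty at some time after stabilisation. The rank of $O$ then moves upwards and cannot skip $i$, which is occupied by $q_t$. Before $O$ can be empty again, it must therefore be set to all states of rank $i$. From then on it contains $q_t$ forever. Hence the run is rejecting.

Conversely, let $\mathcal A$ reject $\alpha$. If the run DAG is finite, the subsets reach $\emptyset$. Otherwise $\mathcal C_{\mathcal R}$ can follow the rankings $f_t$ from some time on. If $O$ were empty only finitely often, its rank would eventually be constant. König's lemma would then give an infinite path of constant even rank, contrary to Proposition 2.1. ∎

### 3.3 Complexity

For a letter $a$, let $\mathrm{pre}_a(r)=\{p\mid r\in\delta(p,a)\}$. Call a ranking $f$ *$a$-consistent* if every state $p$ with $0<f(p)<\infty$ belongs to some set $\mathrm{pre}_a(r)$ on which it minimises $\hat f$. Lemma 2.2 and the monotonicity of ranks show that a ranking $f_t$ is $a$-consistent whenever the next letter is $a$.

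**Lemma 3.2.** *For all sufficiently large $n$, if $a$ does not act as a permutation of $Q$, then at most $0.6\,|\mathcal M_n|$ marked rankings are $a$-consistent.*

*Proof.* Let $D$ be the set of states $p$ for which $\{p\}$ is not among the sets $\mathrm{pre}_a(r)$. Let $\mathcal T$ be the family of those sets $\mathrm{pre}_a(r)$ that have at least two elements. The singletons account for at least $n-|D|$ states $r$, so $|\mathcal T|\le|D|$. Moreover, $D\neq\emptyset$ because $a$ is not a permutation. Choose $(f,O)\in\mathcal M_n$ uniformly.

*Case 1: $|D|\le10^6$.* By Lemma 2.4, with probability $1-O(1/n)$ the states of $D$ have pairwise different coarse ranks, none of them $0$ or $\infty$. Suppose that such an $f$ is consistent. Each $p\in D$ then minimises $\hat f$ on a set $T_p\in\mathcal T$ containing $p$. The map $p\mapsto T_p$ is injective, and hence a bijection from $D$ to $\mathcal T$.

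It is the only bijection that assigns to each $p$ a set containing $p$. Indeed, if $p\in T_{\pi(p)}$ for a permutation $\pi$ of $D$, then $\hat f(\pi(p))\le\hat f(p)$ for all $p$. Summing over $D$ forces equality throughout, so $\pi$ is the identity.

The bijection is therefore independent of $f$. Fix $p\in D$ and $q\in T_p\setminus\{p\}$. Every $f$ under consideration satisfies $\hat f(p)\le\hat f(q)$, so consistency has probability at most $1/2+O(1/n)$.

*Case 2: $|D|>10^6$.* Put $\varepsilon=10^{-3}$. Call $f$ *regular* if

- at most $\varepsilon n/2$ states have value $0$ or $\infty$, and $z$ is not one of them, and
- any two consecutive finite ranks together hold at most $\varepsilon n/2$ states.

By Lemma 2.4, the expected number of states with value $0$ or $\infty$ is $O(1)$, and the expected number of pairs whose finite ranks differ by at most $1$ is $O(n)$. A violation of the second condition produces $\Omega(n^2)$ such pairs. By Markov's inequality, $f$ is regular with probability $1-O(1/n)$.

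Call $f$ *low* if at least $n/3$ states have a larger coarse rank than $z$. In a regular ranking, all but $2\varepsilon n$ states have a finite positive rank at distance at least $2$ from $f(z)$. Thus the ranking or its reflection is low. It follows that $f$ is regular and low with probability at least $1/2-O(1/n)$.

Both properties are invariant under permutations of $P$. Condition on an orbit of regular and low marked rankings under these permutations. Let $\theta$ be maximal such that $Y=\{p\mid\hat f(p)\ge\theta\}$ has at least $\varepsilon n$ elements, and put $Y'=Y\cap S_f$. Regularity gives $|Y|\le1.5\,\varepsilon n$ and $|Y'|\ge\varepsilon n/2$. Since $f$ is low, $z\notin Y$, and in particular $\theta>0$. Each of $Y$ and $Y'$ is a uniformly random subset of $P$ of a fixed size.

If $f$ is consistent, every state of $D\cap Y'$ lies in some $T\in\mathcal T$ with $T\subseteq Y$. Hence
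$$|D\cap Y'|\le Z:=\sum_{T\in\mathcal T,\ T\subseteq Y}|T|.$$
We have $\mathbb E Z\le|D|\max_{k\ge2}k(2\varepsilon)^k=8\varepsilon^2|D|$. The variable $|D\cap Y'|$ is hypergeometric, with mean $\mu\ge0.4\,\varepsilon|D|$ and variance at most $\mu$. The inequalities of Chebyshev and Markov give
$$\Pr\big[|D\cap Y'|\le\mu/2\big]\le4/\mu\le0.01,\qquad\Pr[Z\ge\mu/2]\le40\,\varepsilon=0.04.$$
Consistency thus has probability at most $0.05$ on each such orbit, and at most $0.55+O(1/n)$ overall. ∎

**Theorem 3.3.** *Every Büchi automaton with $n$ states has a complement with at most $(1+O(1/n))K(n)$ states. If it has two letters, then $(1/\varphi+O(1/n))K(n)$ states suffice.*

*Proof.* The $2^n$ subsets are absorbed by the error term. The set of all rankings is sufficient, so the first claim follows from Lemmas 2.3 and 3.1. Now let $\Sigma=\{a,b\}$.

Suppose that every state has a successor under both letters. Then no vertex of a run DAG is finite. The rankings that avoid $0$ are sufficient, and Lemma 2.3 gives the bound.

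Otherwise we may assume that $\delta(d,b)=\emptyset$ for some state $d$. There are two cases.

*The letter $a$ is a permutation.* We claim that, on a rejected word, every $f_t$ takes the value $0$ or $\infty$. If the remaining input begins with $a^jb$, the state that $a^j$ maps to $d$ has one of these values. If the remaining input is $a^\omega$, then $f_t(z)=\infty$, because $a^\omega$ is accepted from $z$. By Lemma 2.3, the share of marked rankings that take one of these values is $1-1/\varphi^2+O(1/n)$, and $1-1/\varphi^2=1/\varphi$.

*The letter $a$ is not a permutation.* Before a letter $b$ we have $f_t(d)\in\{0,\infty\}$, and before a letter $a$ the ranking is $a$-consistent. The rankings with one of these two properties are therefore sufficient. By Lemmas 2.4 and 3.2, their share of $\mathcal M_n$ is at most $0.6+O(1/n)$, and $0.6<1/\varphi$. ∎

## 4 One Nondeterministic Choice Is Enough

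To match Theorem 3.3, we cannot set aside states for decoding a larger alphabet, since losing one state costs a factor of order $n$. Instead, we use the fact that a typical ranking has many pairs of states with the same odd rank. Such a pair can be merged and split again without changing the ranking, and so it can serve as temporary storage.

### 4.1 Construction

**Construction.** For $n\ge28$, the automaton $\mathcal A_n$ has the states $z,h,t_1,t_2,t_3$ and the *ring states* $r_i$, indexed modulo $n-5$. We put $I=F=\{z\}$.

Choose disjoint sets $W_1,W_2,W_3$ whose sizes are the largest powers of $5$, $7$, and $2$, respectively, that do not exceed $n/4$. The set $W_j$ consists of $t_j$ and of ring states other than $r_0$ and $r_1$. Note that $|W_j|>n/28$. There are two letters.

- The letter $a$ is a permutation. It has the cycle $(h\ r_0\ r_1)$ and one cycle through each $W_j$, and it fixes all other states.
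- The letter $b$ acts by
$$t_1\mapsto h,\quad t_2\mapsto h,\quad h\mapsto\{t_1,t_2\},\quad t_3\mapsto z,\quad z\mapsto t_3,\quad r_i\mapsto r_{i+1}.$$

The automaton $\mathcal A_n'$ has a third letter $c$, which fixes every state of $P$ and has $\delta(z,c)=\emptyset$.

In both automata, the only nondeterministic choice is $\delta(h,b)=\{t_1,t_2\}$.

### 4.2 Correctness

We now show that these automata can perform the operations needed for the lower bound. Simulating convenient transition relations by words over few letters follows Yan's alphabet substitution [Yan08]. Here the simulation depends on the ranking.

For a ranking $f$, call $v$ an *$f$-word* if

- $p\to_vq$ implies $f(p)\ge f(q)$,
- $p\Rightarrow_vq$ never holds when $p$ and $q$ have the same odd rank, and
- $p\to_vp$ holds for every $p$ of odd rank.

Its *trace* is $\langle v\rangle=\{(p,q)\mid p\to_vq\text{ and }f(p)=f(q)\text{ is even}\}$. Products of $f$-words are $f$-words, and $\langle vv'\rangle=\langle v\rangle\langle v'\rangle$. We write $\mathrm{id}$ for the identity on the states of even rank.

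An automaton *realises* $f$ if the following conditions hold.

- **(R1)** There is a word $x_f$ with $\delta(I,x_f)=S_f$.
- **(R2)** There is an $f$-word $u_f$ with trace $\mathrm{id}$ such that
  - $p\to_{u_f}q$ whenever $p$ and $q$ have the same odd rank,
  - $p\Rightarrow_{u_f}q$ whenever $f(p)>f(q)$, and
  - $p\Rightarrow_{u_f}p$ whenever $f(p)$ is not odd.
- **(R3)** For distinct $p,q$ of the same even rank, $\mathrm{id}\cup\{(p,q)\}$ and the transposition $(p\ q)$ are traces of $f$-words. For each $p$ of even rank, so is $\mathrm{id}\setminus\{(p,p)\}$.

A *base* is a triple $(p_1,p_2,p_3)\in W_1\times W_2\times W_3$. A word is *quiet* on this base if it leads from each of $p_1,p_2$ exactly to $\{p_1,p_2\}$, on paths that all avoid $z$, and leads from $p_3$ exactly to $p_3$.

**Lemma 4.1.** *Fix a base and put $X=P\setminus\{p_1,p_2,p_3\}$. The following words over $\{a,b\}$ exist and are quiet on the base.*

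1. *For distinct $p,o,q\in X$, a word $\mathrm{move}(p,o,q)$ that maps $p$ to $\{p,o\}$, maps $o$ to $q$, and fixes the other states of $X\cup\{z\}$. No path from $X$ on this word visits $z$.*
2. *For $p\in X$, a word $\mathrm{swap}(p)$ that acts on $X\cup\{z\}$ as the transposition $(p\ z)$. No path from $X\setminus\{p\}$ on this word visits $z$.*

*Proof.* The four cycles of $a$ have pairwise coprime lengths, so powers of $a$ can rotate them independently. Such powers neither enter nor leave $z$. Conjugating by one of them, we may assume that the base is $(t_1,t_2,t_3)$. Let $a_0,a_1,a_2,a_3$ be powers of $a$ that act as the single cycles on $\{h,r_0,r_1\}$, $W_1$, $W_2$, and $W_3$.

*Even permutations.* The word $b^2$ is quiet, fixes $h$ and $z$, and maps $r_i$ to $r_{i+2}$. The permutations of $X$ induced by products of $b^2$ and $a_0$ form a group that contains all cycles $(h\ r_{2j}\ r_{2j+1})$. These cycles generate a transitive group on $X$, and a transitive group generated by 3-cycles is the alternating group.

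Every even permutation $\pi$ of $X$ is therefore induced by such a product $[\pi]$. Prefixing $b^{2(n-5)}$ ensures that $[\pi]$ is quiet. It fixes $z$, and its paths from $X$ avoid $z$.

*Moves.* The word $b\,a_1a_2\,b$ is quiet and fixes $z$, and its paths from $X$ avoid $z$. It maps $h$ to two ring states. The two ring states that $b\,a_1a_2$ takes to $t_1$ and $t_2$ are both mapped to $h$. The remaining $|X|-3$ states are mapped bijectively onto the remaining $|X|-3$ targets.

The desired relation has the same shape. It is therefore obtained by applying suitable permutations $\pi$ before and $\pi'$ after this word. Exchanging the two merged states changes the parity of $\pi$ without changing the result. Exchanging the two successors of $h$ does the same for $\pi'$. We can thus take both to be even and use $[\pi]\,b\,a_1a_2\,b\,[\pi']$.

*Swaps.* The word $b\,a_3\,b$ is quiet and fixes $h$. On the ring together with $t_3$ and $z$, the letter $b$ is a permutation and $a_3$ is a cycle of even length. As $b\,a_3\,b$ fixes $t_3$, it induces an odd permutation of $X\cup\{z\}$. It sends $z$ into the ring and some $p'\in X$ to $z$, and no other path from $X$ visits $z$.

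Choose an even $\pi$ that maps $p$ to $p'$. Then $[\pi]\,b\,a_3\,b$ induces an odd permutation that maps $p$ to $z$. This permutation is $(p\ z)$ followed by an even permutation $\pi'$ of $X$. Appending $[\pi'^{-1}]$ gives $\mathrm{swap}(p)$. ∎

Call a block of a ranking *useful* if its odd rank occurs in both $W_1$ and $W_2$ and its even rank occurs in $W_3$. A ranking is *rich* if it has at least five useful blocks.

**Lemma 4.2.** *$\mathcal A_n$ realises every rich ranking that avoids the value $0$, and $\mathcal A_n'$ realises every rich ranking.*

*Proof.* Let $f$ be rich. Each operation below involves at most three specified states, so two useful blocks contain none of them. The first block provides a base in which $p_1,p_2$ have the same odd rank and $p_3$ has even rank. The paths from this base on a quiet word meet the conditions for an $f$-word. The second block provides distinct states $o,o'$ of the same odd rank and a state $e\ne z$ of even rank. Within one operation we use the same base throughout.

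For distinct $p,q\in P$, define
$$\begin{aligned}
\mathrm{mark}(p)&=\mathrm{swap}(p)\,\mathrm{swap}(p),\\
\mathrm{link}(p,q)&=\mathrm{move}(p,o,o')\,\mathrm{move}(o',o,q),\\
\mathrm{link}^*(p,q)&=\mathrm{move}(p,o,o')\,\mathrm{mark}(o)\,\mathrm{move}(o',o,q).
\end{aligned}$$

Outside the base, $\mathrm{mark}(p)$ is the identity, and only its paths from $p$ and $z$ visit $z$. It is an $f$-word if $f(p)$ is not odd.

Outside the base, both links map $p$ to $\{p,q\}$, map each of $o,o'$ to $\{o,o'\}$, and fix all other states. On $\mathrm{link}(p,q)$, no path from $X$ visits $z$. On $\mathrm{link}^*(p,q)$, the paths from $X$ that visit $z$ are exactly those from $p$ to $q$. Hence $\mathrm{link}(p,q)$ is an $f$-word if $f(p)\ge f(q)$, and $\mathrm{link}^*(p,q)$ is one if $f(p)>f(q)$.

If $p\in P$ has even rank at least $2$, choose states $p^+$ and $p^-$ of ranks $f(p)+1$ and $f(p)-1$. Then
$$\mathrm{cut}(p)=\mathrm{move}(p^+,p,p^-)$$
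is an $f$-word with trace $\mathrm{id}\setminus\{(p,p)\}$.

To apply a link or cut with $z$ as an argument, use $e$ in its place and put $\mathrm{swap}(e)$ before and after the word. This exchanges the roles of $e$ and $z$. Additional visits to $z$ occur only on paths from $e$ to $e$ and on paths with $z$ as an endpoint. Neither state has odd rank, so the result is an $f$-word under the same conditions as before.

For (R2), let $u_f$ be the product of

- the words $\mathrm{mark}(p)$ for all $p\in P$ whose value is not odd,
- the words $\mathrm{link}(p,q)$ for all distinct $p,q$ of the same odd rank, and
- the words $\mathrm{link}^*(p,q)$ for all $p,q$ with $f(p)>f(q)$.

Each factor has trace $\mathrm{id}$ and leads from every state to itself, so the product has the required paths.

For (R1), take a state $p$ of maximal odd rank and put $x_f=\mathrm{swap}(p)\,u_f$.

For (R3), the word $\mathrm{link}(p,q)$ adds the pair $(p,q)$. The transposition $(p\ q)$ is given by $\mathrm{swap}(p)$ if $q=z$, and by $\mathrm{swap}(p)\,\mathrm{swap}(q)\,\mathrm{swap}(p)$ if $p,q\in P$. Cuts remove $(p,p)$ at even ranks at least $2$. At rank $0$ we need the third letter: we use $c$ if $p=z$, and $\mathrm{swap}(p)\,c\,\mathrm{swap}(p)$ otherwise. ∎

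### 4.3 Complexity

Yan [Yan08] assigns different states of a complement to different rankings by a pumping argument. Schewe and Varghese [SV14] select such states on loops inside long repetitions of a letter. We use both ideas, and add a shortest-cycle argument that yields $w(f)$ states for each ranking $f$.

**Lemma 4.3.** *Every complement $\mathcal B$ of an automaton $\mathcal A$ has at least $\sum_fw(f)$ states, where $f$ ranges over the rankings realised by $\mathcal A$.*

*Proof.* Fix a realised ranking $f$ with $N=w(f)>0$, and write $u=u_f$.

*Steps.* Let $E$ be a non-empty set of the form $f^{-1}(i)$ with $i$ even. List its subsets by non-increasing size as $O_0=E,O_1,\dots,O_d=\emptyset$, where $d=2^{|E|}-1$. For $1\le j\le d$, there is an $f$-word, called *step $j$ of $E$*, whose trace is the identity outside $E$ and is
$$(O_{j-1}\times O_j)\cup\big((E\setminus O_{j-1})\times E\big)\tag{2}$$
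on $E$.

To see this, put $L_O=(O\times O)\cup((E\setminus O)\times E)$. This relation is reflexive and transitive, so it is a product of relations that each add one pair to the identity. Relation (2) equals $L_{O_{j-1}}\,\pi\,L_{O_j}$ for a partial injection $\pi$. It maps one element of $O_{j-1}$ into $O_j$ if $O_j\neq\emptyset$, maps one element of $E\setminus O_{j-1}$ into $E\setminus O_j$ if $O_{j-1}\ne E$, and is undefined elsewhere. By (R3), all three factors are available.

*Every step is needed.* Step $j'$ of $E$ maps a non-empty set $O_k$ to $O_{j'}$ if $O_k\subseteq O_{j'-1}$, and to $O_0$ otherwise. The inclusion forces $j'\le k+1$. Starting from $E$, a sequence of steps and copies of $u$ that omits step $j$ of $E$ therefore reaches only sets $O_k$ with $k<j$. All of these are non-empty.

Let $v$ be such a product with at least one factor $u$. By König's lemma, there is an infinite path on $v^\omega$ that starts in $E$ and is in $E$ after every factor. On each factor $u$ it returns to the same state, and by (R2) it can be rerouted there through a final state. Thus
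$$v^\omega\text{ is accepted from a state in }S_f.\tag{3}$$

*Finding $N$ states.* List all steps as $v_1,\dots,v_N$, with the steps of each $E$ in increasing order. Their product has empty trace. Let $M$ exceed the number of states of $\mathcal B$, and consider
$$\alpha_f=x_f\,(v_1u^Mv_2u^M\cdots v_Nu^M)^\omega.$$
Along a run of $\mathcal A$ on $\alpha_f$, the values of $f$ at the factor boundaries are finite and non-increasing. They cannot stabilise at an even value, because the period has empty trace. If they stabilise at an odd value, the run sees no further final state. Hence $\mathcal A$ rejects $\alpha_f$, and we can fix an accepting run of $\mathcal B$ on it.

In each factor $u^M$, two of the states reached after $u,u^2,\dots,u^M$ coincide. Choose the earlier position of such a pair as a *checkpoint*. Its state has a loop labelled by a positive power of $u$. Every prefix $y$ that ends at a checkpoint satisfies $\delta(I,y)=S_f$: an $f$-word does not leave $S_f$ and retains the states of maximal odd rank, and $u$ leads from these to all of $S_f$.

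Let $H_f$ be the set of states that occur at infinitely many checkpoints. Form a graph on $H_f$ whose edges are the run segments between consecutive checkpoints that occur infinitely often. As these segments have bounded length, the run eventually uses only edges of this graph. The graph is therefore strongly connected, and some edge contains a final state. Each edge reads one step and at least one copy of $u$.

Take a shortest cycle through an edge that contains a final state. It has at most $|H_f|$ edges. Let $v$ be its label, and let $y$ be a prefix that reaches its first state at a checkpoint. Then $\mathcal B$ accepts $yv^\omega$. If $|H_f|<N$, then $v$ omits a step, and $\mathcal A$ accepts $yv^\omega$ by (3). Hence $|H_f|\ge w(f)$.

*Disjointness.* Suppose that a state $\xi$ lies in $H_f\cap H_g$. It has loops labelled $u_f^i$ and $u_g^j$ for some $i,j\ge1$. These powers still have the paths listed in (R2), because $u_f$ and $u_g$ lead from every state to itself. The state $\xi$ also has a loop through a final state that is labelled by an $f$-word $v_f$, and it is reached by a prefix $y$ with $\delta(I,y)=S_f$.

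Let $v$ be a product of $u_f^i$ and $u_g^j$, and let $f(p)$ be odd. Then $p\Rightarrow_vp$ is impossible, since otherwise both automata would accept $y(vv_f)^\omega$. This has two consequences.

- The value $g(p)$ is odd. Otherwise $p\Rightarrow_{u_g^j}p$.
- If $f(q)>f(p)$, then $g(q)>g(p)$. Otherwise $p\to_{u_g^j}q\Rightarrow_{u_f^i}p$.

The same holds with $f$ and $g$ exchanged. So $f$ and $g$ have the same states of odd rank and order them in the same way. Since both use the odd ranks without gaps, they agree on these states and have the same height $m$. Any other state has the same number $k$ of odd ranks below it in both rankings. Its value is $2k$ if $k<m$, and $\infty$ if $k=m$. Thus $f=g$. ∎

It remains to show that almost all marked rankings are rich.

**Lemma 4.4.** *The fraction of marked rankings that are not rich is $2^{-\Omega(n)}$.*

*Proof.* Colour the states of $P$ independently, using colour $j\in\{1,2,3\}$ with probability $\beta_j=|W_j|/(n-1)>1/28$ and a fourth colour otherwise. Define useful blocks with the colour classes in place of the sets $W_j$.

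The classes have exactly the sizes $|W_j|$ with probability at least $n^{-3}$, because this is the most likely of at most $n^3$ size vectors. By symmetry, all colourings with these sizes give the same number of marked rankings that are not rich. This number is therefore at most
$$16\,n^3\sum_{(f,O)\in\mathcal M_n}\mathbb E\big[2^{-(\text{number of useful blocks of }f)}\big].\tag{4}$$

Each expectation is a product over the blocks, and each factor is at most $1$. Consider a block with exactly one state of $P$ at its even rank and exactly two at its odd rank. It is useful with probability $2\beta_1\beta_2\beta_3$, so its factor is at most $1-28^{-3}$. Blocks of this shape contribute $x^3/2$ to $\gamma$.

Put $\tilde\gamma=\gamma-x^3/(2\cdot28^3)$, which has non-negative coefficients. We apply the estimate to all blocks except the one containing $O$, or except the first if $O=\emptyset$. By the derivation of (1), the sum in (4) is at most $(n-1)!$ times the coefficient of $x^{n-1}$ in
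$$\sum_{m\ge1}\big(m^2\gamma+2me^{2x}+e^x\big)\,\gamma\,\tilde\gamma^{\,m-1}.$$
Since $\tilde\gamma(\ell)<1$, this series converges at some fixed $\ell'>\ell$. Hence (4) is $O\big(n^3(n-1)!\,\ell'^{-n}\big)$, which is exponentially smaller than $K(n)$. ∎

**Theorem 4.5.** *Every complement of the two-letter automaton $\mathcal A_n$ has at least $(1/\varphi-O(1/n))K(n)$ states. Every complement of the three-letter automaton $\mathcal A_n'$ has at least $(1-O(1/n))K(n)$ states.*

*Proof.* By Lemmas 4.2 and 4.3, a complement of $\mathcal A'_n$ has at least as many states as there are rich marked rankings with $O\neq\emptyset$. For $\mathcal A_n$, we count only those that avoid $0$. Lemmas 2.3 and 4.4 give the two numbers. ∎

Adding letters that act as the identity cannot make complementation cheaper, since their transitions can be deleted from a complement. Theorems 3.3 and 4.5 therefore cover all alphabets with at least two letters.

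**Corollary 4.6.** *We have $\mathrm{BC}_2(n)=(1/\varphi+O(1/n))K(n)$ and, uniformly for $s\ge3$, $\mathrm{BC}_s(n)=(1+O(1/n))K(n)$. In particular, $\mathrm{BC}_s(n)=\Theta(\mathit{tight}(n+1))$ for every $s\geq2$. The same estimates hold for automata that have one initial and one final state and become deterministic when a single transition is deleted.*

## 5 Discussion

The quadratic gap in [Sch09] lay entirely on the side of the lower bound, and this is already true over two letters. Schewe also measures the size of a complement by $\sum_{q,\sigma}(1+|\delta(q,\sigma)|)$ and proves an $O(s\cdot\mathit{tight}(n+1))$ bound for $s$ letters. This size is at least $s$ times the number of states, so Corollary 4.6 shows that the bound is optimal up to a constant factor for every $s\ge2$.

Unlike for finite words, two letters do not reach the full worst case. In our witness, one letter permutes the states and the other splits and merges paths. The third letter is used only to end paths, and Theorem 3.3 shows that no binary automaton can make up for its absence. The amount of nondeterminism in the transition table, by contrast, has no effect on the leading term once a single choice is present.

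Our estimates leave the terms of relative order $1/n$ open. In particular, we do not know whether some fixed alphabet attains the exact worst case over all alphabets for every $n$.
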